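\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\keypoint}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Following One Sign: A Short Proof of\\ Generalisation for Meta Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned optimiser is useful only if its speed carries over to new tasks. Gao, Gouk, Lee and Hospedales give a guarantee of this kind for mirror descent whose divergence is a maximum of $N$ learned quadratic forms. The difficulty lies in the maximum. Their argument replaces it with a sum without proof, and the standard justifications of this step go through contraction inequalities. We remove the maximum in one displayed line, by letting a single random sign choose between two maximisers. The result is a one-page proof whose only external ingredient is one application of McDiarmid's inequality. It also attains the complexity term in the original statement, which the original argument misses by a factor of two. That statement needs a correction of scale and a precise reading of its divergence. We make both explicit and show by examples that it is false without them.
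\end{abstract}

\section{Introduction}

Optimisation problems in machine learning often come in families, and an optimiser can be fitted to a sample from such a family. Meta Mirror Descent \citep{gao2022} does this by learning $N$ diagonal matrices that define a Bregman divergence. Its main theorem bounds the expected regret on a new task by the average regret bound on $n$ training tasks, plus an error of order $N/\sqrt n$ that does not depend on the dimension.

Since the matrices are learned from the same $n$ tasks, the bound must hold for all admissible matrices at once. The original proof invokes the generalisation theorem for empirical Rademacher complexity, replaces a maximum over the matrices by a sum, and finishes with a second moment. The middle step is not a termwise inequality, because the terms carry random signs. The textbook way to justify it is to write each pairwise maximum using an absolute value, apply the contraction inequality, and induct on $N$.

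In this work, we keep the classical use of random signs and second moments, and dispense with the machinery around them. The key observation is that one sign has only two outcomes. On the positive outcome a maximum equals one of its entries, and on the negative outcome the same entry serves as a bound. All other entries can then be given independent signs at no cost. This handles every $N$ at once, with no Lipschitz contraction theorem, Khintchine inequality or induction on $N$. We also need neither the Rademacher generalisation theorem nor its second concentration step and union bound.

\section{Related work}

Learned mirror maps have also been studied by \citet{tan2022}, who use input-convex networks. We know of no proof of the theorem of \citet{gao2022} other than their own, which builds on \citet{bartlett2002}.

Several tools control maxima of function classes. Subadditivity of Rademacher complexity under maxima is Lemma~9.1 of \citet{mohri2018}, derived there from the contraction inequality of \citet{ledoux1991}. The vector contraction inequality of \citet{maurer2016} avoids the induction on $N$, at the price of Khintchine's inequality and a factor $\sqrt2$. Using chaining and fat-shattering estimates, \citet{foster2019} obtain a dependence of order $\sqrt N$, with additional logarithmic factors in $n$.

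Maurer's argument is the closest to ours. From it we take the use of independent signs for different entries, and the method of treating one sample point at a time through two maximisers, which he credits to \citet{meir2003}. Our simplification is to select the maximiser by one sign, which removes the absolute values, the Khintchine inequality and the factor $\sqrt2$. The comparison of a balanced split of $2n$ points with independent signs follows Lemma~3 of \citet{bartlett2002}; see also \citet{tolstikhin2015}. Linearising the divergence by squaring coordinates is taken from \citet{gao2022}.

\section{Mirror Descent}

Throughout, vector norms are Euclidean. Let $l:\R^d\to\R$ be convex and $L$-Lipschitz, with minimiser $\theta_*$. Let $\phi:\R^d\to\R$ be $\lambda$-strongly convex, and differentiable at the initialisation $\theta_1$. Starting from $v_1=\nabla\phi(\theta_1)$, mirror descent picks $g_t\in\partial l(\theta_t)$ and sets
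\begin{equation}\label{eq:md}
\theta_{t+1}=\argmin_\theta\ \eta\langle g_t,\theta\rangle+B_t(\theta),
\qquad v_{t+1}=v_t-\eta g_t,
\end{equation}
where $B_t(\theta)=\phi(\theta)-\phi(\theta_t)-\langle v_t,\theta-\theta_t\rangle$. The optimality condition gives $v_{t+1}\in\partial\phi(\theta_{t+1})$. Thus $B_t(\theta)$ is the Bregman divergence $B_\phi(\theta\|\theta_t)$, with a definite choice of subgradient where $\phi$ has a kink. The following bound is classical \citep{beck2003}, and we recall its proof in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:regret}
For every $\eta>0$ and $T\ge1$,
\[
\sum_{t=1}^T\big(l(\theta_t)-l(\theta_*)\big)\le\frac{B_\phi(\theta_*\|\theta_1)}{\eta}+\frac{\eta TL^2}{2\lambda}.
\]
\end{theorem}

\section{Generalisation of a Meta-Learned Bregman Divergence}

\subsection{Learning framework}

A task is a triple $(l,\theta_1,\theta_*)$ as above, with a common Lipschitz constant $L$. The meta-learner sees $n$ independent tasks from a distribution $p(\mathcal T)$, and may choose the divergence from them by any rule. It is evaluated on a fresh task from $p(\mathcal T)$.

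\subsection{Divergence Parameterisation}

Let $M_j=\diag(m_j)$ for $1\le j\le N$. The divergence analysed in the proof of \citet{gao2022} is
\begin{equation}\label{eq:div}
B_\phi(\theta_*\|\theta_1)=\tfrac12\max_j\,(\theta_*-\theta_1)^TM_j^2(\theta_*-\theta_1),
\end{equation}
and we analyse the same one. It arises from the potential
\[
\phi(\theta)=\tfrac12\max_j\,(\theta-\theta_1)^TM_j^2(\theta-\theta_1),
\]
whose value and gradient vanish at $\theta_1$. When the matrices are invertible, $\phi$ is strongly convex with $\lambda=\min_{j,k}m_{jk}^2$. The original paper writes the potential without the shift by $\theta_1$. This makes no difference if $N=1$ or $\theta_1=0$. In general the shift is needed, both for Eq.~\ref{eq:div} and for the theorem itself (Section~\ref{sec:centre}).

\subsection{Guarantee for the Learned Optimiser}

\begin{theorem}\label{thm:main}
Let $C,r>0$ and $0<\delta<1$, and suppose that $\|\theta_1-\theta_*\|\le r$ for every task. Put
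\[
\varepsilon=\frac{NC^2r^2}{2\sqrt n}+C^2r^2\sqrt{\frac{3\ln(2/\delta)}{8n}}.
\]
With probability at least $1-\delta$, simultaneously for all diagonal matrices with $\|M_j\|_F\le C$,
\begin{equation}\label{eq:uniform}
\E\,B_\phi(\theta_*\|\theta_1)\le\frac1n\sum_{i=1}^nB_\phi(\theta_*^{(i)}\|\theta_1^{(i)})+\varepsilon,
\end{equation}
where each divergence is given by Eq.~\ref{eq:div}. On the same event, whenever $\lambda>0$, $\eta>0$ and $T\ge1$,
\begin{equation}\label{eq:main}
\E\Bigg[\sum_{t=1}^T\big(l(\theta_t)-l(\theta_*)\big)\Bigg]
\le\frac1n\sum_{i=1}^n\frac{B_\phi(\theta_*^{(i)}\|\theta_1^{(i)})}{\eta}+\frac{\eta TL^2}{2\lambda}+\frac{\varepsilon}{\eta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It uses the optimiser only through the inequality in Theorem~\ref{thm:regret}, so it also covers any constrained or non-Euclidean variant satisfying that inequality.

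\paragraph{Relation to the printed statement}
In place of $\varepsilon/\eta$, Theorem~4.1 of \citet{gao2022} has
\begin{equation}\label{eq:printed}
\frac{NC^2r^2}{2\sqrt n}+3\sqrt{\frac{Cr\ln(2/\delta)}{8n}}.
\end{equation}
This omits the division by $\eta$, and its last term scales as $\sqrt{Cr}$ although the divergence ranges over $[0,C^2r^2/2]$. Each discrepancy makes the printed inequality false for some parameters (Section~\ref{sec:scale}). With the scale restored, the claimed error is
\[
\frac1\eta\Bigg(\frac{NC^2r^2}{2\sqrt n}+3C^2r^2\sqrt{\frac{\ln(2/\delta)}{8n}}\Bigg),
\]
which exceeds our $\varepsilon/\eta$. The original argument yields this only with the first term doubled, since the Rademacher theorem charges twice the complexity. Moreover, Theorem~\ref{thm:main} implies the inequality exactly as printed whenever $\eta\ge1$ and $(Cr)^3\le3\eta^2$. This includes the usual normalisation $\eta=1$ and $C^2r^2/2\le1$.

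\section{Synthetic Problems}

The two examples below justify the corrections to the statement, and play no part in the proof. In both, the loss is $l(\theta)=L\|\theta-\theta_*\|$. A task is \emph{hard} with probability $q$, and otherwise has $\theta_*=\theta_1$. We choose $q>0$ with $(1-q)^n>\delta$, and consider the event that no training task is hard. On this event the empirical divergence is zero, and a bound that fails there is false.

\subsection{The scale of the error}\label{sec:scale}

\keypoint{Setup} Take $d=N=T=r=1$, $M_1=C$, $\theta_1=0$ and $L=qC^2/\eta$. The hard task has $\theta_*=1$.

\keypoint{Results} The expected regret is $q^2C^2/\eta$, and $\eta TL^2/(2\lambda)$ is half of that. The error in Eq.~\ref{eq:printed} would therefore require
\[
\frac{q^2C^2}{2\eta}\le\frac{C^2}{2\sqrt n}+3\sqrt{\frac{C\ln(2/\delta)}{8n}}.
\]
This fails as $\eta\to0$. It also fails at $\eta=1$ as $C\to\infty$, if $q=1/2$, $n=25$ and $\delta<2^{-25}$.

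\subsection{The centre of the potential}\label{sec:centre}

\keypoint{Setup} Take the unshifted potential $\phi(x,y)=\frac12\max\{2x^2+y^2,\,x^2+2y^2\}$, so that $C^2=3$ and $\lambda=1$. Let $L=1$, $\eta=q$, $R=\eta T$ and $\theta_1=(R+2,R)$. The hard task has $\theta_*=(R,R+2)$, so $r=3$ is admissible.

\keypoint{Results} We have $v_1=(2R+4,R)$, so the second coordinate of $v_t$ is at most $2R$ for $t\le T$. Any point at distance less than $1$ from the hard minimiser has $y>R+1>|x|$, and its only subgradient is $(x,2y)$, with $2y>2R$. No iterate is such a point, and so the expected regret is at least $qT$. The first two terms on the right of Eq.~\ref{eq:main} sum to $qT/2$. Letting $T\to\infty$ shows that no error term depending only on $N,C,r,n,\delta,\eta$ works for the unshifted potential.

\section{Conclusion}

We gave a short proof of the cross-task guarantee for Meta Mirror Descent, uniform over the learned matrices and free of the dimension. The maximum over the matrices is handled by following one random sign.

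The guarantee has the same limitations as the regret bound it starts from. It concerns convex losses, a minimiser that is fixed by the task, and exact mirror steps. Preconditioning by the currently active matrix, as \citet{gao2022} do in practice, can differ from Eq.~\ref{eq:md} when the active matrix changes, and we claim no regret bound for that rule.

\begin{thebibliography}{99}
\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.
\bibitem[Beck and Teboulle(2003)]{beck2003}
A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31:167--175, 2003.
\bibitem[Foster and Rakhlin(2019)]{foster2019}
D.~J. Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
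\bibitem[Gao et~al.(2022)]{gao2022}
B.~Gao, H.~Gouk, H.~B. Lee and T.~M. Hospedales. Meta Mirror Descent: Optimiser learning for fast convergence. arXiv:2203.02711, 2022.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pp.~148--188. Cambridge University Press, 1989.
\bibitem[Meir and Zhang(2003)]{meir2003}
R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4:839--860, 2003.
\bibitem[Mohri et~al.(2018)]{mohri2018}
M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}, second edition. MIT Press, 2018.
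\bibitem[Tan et~al.(2022)]{tan2022}
H.~Y. Tan, S.~Mukherjee, J.~Tang and C.-B. Sch\"onlieb. Data-driven mirror descent with input-convex neural networks. arXiv:2206.06733, 2022.
\bibitem[Tolstikhin et~al.(2015)]{tolstikhin2015}
I.~Tolstikhin, N.~Zhivotovskiy and G.~Blanchard. Permutational Rademacher complexity: A new complexity measure for transductive learning. arXiv:1505.02910, 2015.
\end{thebibliography}

\appendix

\section{Derivation of the regret bound}\label{app:regret}

By convexity of $l$, and then by expanding the divergences with $v_{t+1}=v_t-\eta g_t$,
\[
\eta\big(l(\theta_t)-l(\theta_*)\big)\le\eta\langle g_t,\theta_t-\theta_*\rangle
=B_t(\theta_*)-B_{t+1}(\theta_*)+\eta\langle g_t,\theta_t-\theta_{t+1}\rangle-B_t(\theta_{t+1}).
\]
With $s=\|\theta_t-\theta_{t+1}\|$, the last two terms total at most $\eta Ls-\lambda s^2/2\le\eta^2L^2/(2\lambda)$. Sum over $t$, use $B_{T+1}\ge0$, and divide by $\eta$. \qed

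\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Below, all variables named $\sigma$ are uniform on $\{-1,1\}$, and independent of each other and of the tasks. We write $x_+$ for the positive part of $x$, taken coordinatewise for vectors.

\begin{lemma}\label{lem:sign}
For continuous real functions $A,u_1,\dots,u_N$ on a nonempty compact set,
\[
\E\max_W\Big[A(W)+\sigma\max_ju_j(W)\Big]\le\E\max_W\Big[A(W)+\sum_j\sigma_ju_j(W)\Big].
\]
\end{lemma}

\begin{proof}
For $s=\pm1$, let $W_s$ maximise $A+s\max_ju_j$. Fix an index $a$ with $u_a(W_1)=\max_ju_j(W_1)$. Then
\[
\text{left side}\ \le\ \E\big[A(W_\sigma)+\sigma u_a(W_\sigma)\big]
\ =\ \E\Big[A(W_{\sigma_a})+\sum_j\sigma_ju_j(W_{\sigma_a})\Big]\ \le\ \text{right side}.
\]
The first step uses the choice of $a$ when $\sigma=1$, and $-\max_ju_j\le-u_a$ when $\sigma=-1$. The equality holds because, for $j\ne a$, the sign $\sigma_j$ has mean zero and is independent of $W_{\sigma_a}$.
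\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Squaring coordinatewise, put $z=(\theta_*-\theta_1)^2/r^2$ and $w_j=m_j^2/C^2$. These are nonnegative vectors of norm at most $1$. Let $W=(w_1,\dots,w_N)$ range over all $N$-tuples of such vectors. By Eq.~\ref{eq:div},
\[
B_\phi(\theta_*\|\theta_1)=\tfrac12C^2r^2f_W(z),\qquad f_W(z)=\max_j\langle w_j,z\rangle\in[0,1].
\]
Let $z_1,\dots,z_{2n}$ be independent copies of $z$, the first $n$ coming from the training tasks. We must bound
\[
D=\max_W\sum_{i=1}^n\big(\E f_W(z)-f_W(z_i)\big).
\]

\keypoint{Introducing signs} For $0\le k\le2n$, let
\[
G(k)=\E\max_W\Big[\sum_{k<i\le2n}f_W(z_i)-\sum_{i\le k}f_W(z_i)\Big].
\]
Jensen's inequality gives $\E D\le G(n)$, and $0\le f_W\le1$ gives $G(n)\le G(k)+2(k-n)_+$. Take $k$ to be the number $K$ of negative signs among $\sigma_1,\dots,\sigma_{2n}$, and average. The variable $2(K-n)=-\sum_i\sigma_i$ is symmetric with variance $2n$, so its positive part has mean at most $\sqrt{n/2}$. Since the $z_i$ are exchangeable,
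\[
\E D\le\E G(K)+\sqrt{n/2}=\E\max_W\sum_{i=1}^{2n}\sigma_if_W(z_i)+\sqrt{n/2}.
\]

\keypoint{Removing the maximum} For $i=1,\dots,2n$ in turn, replace $\sigma_if_W(z_i)$ by $\sum_j\sigma_{ij}\langle w_j,z_i\rangle$. No replacement decreases the expectation: condition on the tasks and the signs in the other terms, and apply Lemma~\ref{lem:sign} with $A$ equal to the sum of those terms. Writing $S_j=\sum_{i=1}^{2n}\sigma_{ij}z_i$, we obtain
\[
\E\max_W\sum_{i=1}^{2n}\sigma_if_W(z_i)\le\E\max_W\sum_j\langle w_j,S_j\rangle\le\sum_j\E\|(S_j)_+\|\le N\sqrt n.
\]
The last step holds because $S_j$ is symmetric, so that $\E\|(S_j)_+\|^2=\frac12\E\|S_j\|^2=\frac12\sum_i\E\|z_i\|^2\le n$.

\keypoint{Concentration} The inequality of \citet{mcdiarmid1989} states that a function of $n$ independent variables, which changes by at most $1$ when any one of them changes, exceeds its mean by more than $t>0$ with probability at most $e^{-2t^2/n}$. This applies to $D$, as $0\le f_W\le1$. Hence, with probability at least $1-\delta$,
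\[
\frac Dn\le\frac N{\sqrt n}+\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt{2n}}\le\frac N{\sqrt n}+\sqrt{\frac{3\ln(2/\delta)}{2n}},
\]
where the second step is Cauchy--Schwarz with $1+1/\ln2<3$. Multiplying by $C^2r^2/2$ gives Eq.~\ref{eq:uniform}. Averaging Theorem~\ref{thm:regret} over a fresh task and substituting Eq.~\ref{eq:uniform} gives Eq.~\ref{eq:main}.
\end{proof}

\end{document}
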